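# Rawlsian Policy Design without the Survival Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who repeatedly allocates scarce interventions can favor those in greatest need or those who gain the most. Wu, Abebe, Hardt and Stoica compared these Rawlsian and utilitarian policies in a stochastic model of welfare. They showed that treating the worst off does at least as well in the long run under a survival condition, a Matthew effect, and uniform bounds across individuals. We remove all three assumptions. We determine the long-run outcomes of this policy and give a necessary and sufficient condition for it to prevail. In particular, we settle the regime between survival and ruin, which was left open. We then show that, in their setting, a Rawlsian policy that admits individuals to a caseload in stages does at least as well as the utilitarian policies at every budget. Under a Matthew effect it lifts the whole population above a budget threshold that no policy can improve. This threshold can be smaller than the survival threshold by an arbitrarily large factor.

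## 1 Introduction

A social program that can help only part of a population must decide, period after period, whom to help. A utilitarian planner looks for the largest immediate gain, while a Rawlsian planner looks for the greatest need. Since each allocation changes later needs and gains, the ranking of the two depends on the time horizon.

Wu, Abebe, Hardt and Stoica [1] proved that treating the worst off prevails in the long run under a *survival condition*. This condition asks for a budget that could sustain everyone even if everyone were destitute at once. They also proved that the ranking reverses under a *ruin condition*, in which the budget could not sustain everyone even if all were prosperous. When the poor are much more costly to sustain than the rich, a wide range of budgets satisfies neither condition.

In this work, we study all budgets. It turns out that a planner need not be able to afford a wholly destitute population. It is enough to afford one destitute individual at a time, together with the upkeep of those already lifted.

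### 1.1 Our Contributions

There are $N$ individuals, and $M$ of them are treated at each step. Under the uniform bounds of [1], a very rich individual breaks even when treated a fraction $q^\uparrow$ of the time, and a very poor one needs a fraction $q^\downarrow\ge q^\uparrow$. The main theorem of [1] requires $M>Nq^\downarrow$. Informally, we prove the following.

> At every budget, a staged Rawlsian policy almost surely does at least as well as the utilitarian policies. Once $M>(N-1)q^\uparrow+q^\downarrow$, it lifts everyone and attains the highest long-term welfare of any policy. Below this threshold, no policy lifts everyone almost surely.

We extend [1] in three directions.

**All budgets.** Under a Matthew effect, the plain Rawlsian policy leads to collective growth or collective collapse, apart from a degenerate constant case. Strictly between the ruin and survival thresholds, both outcomes have positive probability. We also decide the two endpoints. This answers the question raised at the end of Appendix B of [1] (Theorem 1).

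**General populations.** We compute the individual growth rates without monotonicity or uniform bounds, and obtain an exact criterion for comparing the two welfare-based policies (Theorems 2 and 4). These comparisons were explored by simulation in Sections 5.2 and 5.3 of [1].

**All policies.** Under a Matthew effect, we find the budget threshold for lifting a heterogeneous population almost surely. Outside finitely many critical budgets, we also find the best long-term welfare that can be guaranteed (Theorem 3).

Two statements in [1] need an additional hypothesis. We give counterexamples in Section 5.2 and Appendix B, and our proofs do not depend on either statement.

### 1.2 Related work

The closest work is [1], from which we take the model, the basic policies, and the fixation argument for utilitarian policies. It builds on Radner and Rothschild [2] and Rothschild [3], who studied the Rawlsian rule for $M=1$ under the name "putting out fires". The weights $1/(f_i+g_i)$ used below come from this line of work.

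Treating the worst off resembles serving the longest queues [4]. With state-independent rates, growth in overload is known to be described by a convex program [5, 6], and our water-filling formulas are of the same kind. Here the rates depend on the state, so the same system can both grow and collapse. Our drift estimates are standard ones in the style of Hajek [7], applied to the usual log-sum-exp approximation of a maximum.

Several other models concern scarce support. Tang and Tsai [8] study pushing the lowest of many Brownian particles. Gehlot, Sundaram and Ukkusuri [9] find conditions under which deteriorating components should be repaired one at a time, in a deterministic model where repair is permanent. Acharya et al. [10] study subsidies that move a group out of a low-wealth equilibrium. In our setting, lifted individuals continue to need support and can fall back. The order in which we admit them is an instance of the earliest-due-date rule of scheduling [11].

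## 2 Welfare dynamics and social policies

**Preliminaries.** Individual $i\in[N]$ has welfare $U_i(t)\in\mathbb R$ at time $t=0,1,\dots$, and $U(0)$ is arbitrary and fixed. The budget is an integer $1\le M<N$. At time $t$ a policy chooses $a(t)\in\{0,1\}^N$ with $\sum_i a_i(t)=M$, using the history $\mathcal F_t$ and possibly fresh randomness. For a vector $v$ and a set $T\subseteq[N]$, we write $v_T=\sum_{i\in T}v_i$.

### 2.1 The dynamic model

For each history and allocation, the increment $Z(t+1)=U(t+1)-U(t)$ has a given law, with mean

$$\mathbb E[Z_i(t+1)\mid\mathcal F_t,a(t)]=\mu_i(t):=a_i(t)f_i(U_i(t))-(1-a_i(t))g_i(U_i(t)).\tag{1}$$

Here $f_i$ is the **return function** and $g_i$ is the **decay function**.

### 2.2 Social policies

The Rawlsian policy **min-U** treats the $M$ individuals of lowest welfare, with ties broken by any deterministic rule.

A **utilitarian** policy treats the $M$ individuals of highest score $\phi_i(U_i(t))$, where each $\phi_i$ is non-decreasing and ties go to the smaller label. This covers **max-U**, whose score is welfare itself. It also covers **max-f** and **max-fg** when their scores $f_i$ and $f_i+g_i$ are non-decreasing, as assumed in [1].

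We introduce one more policy.

**Staged min-U.** Fix an ordered *caseload* $K=(i_1,\dots,i_k)$ and put $K_j=\{i_1,\dots,i_j\}$. The policy makes attempts $n=1,2,\dots$. Attempt $n$ runs through the following stages.

- *Stage $j=1,\dots,k$.* Let $\sigma$ be its starting time. Treat the $\min\{j,M\}$ members of $K_j$ with the smallest gains $U_i(t)-U_i(\sigma)$. Ties and spare units are assigned by label. The stage fails once some member of $K_j$ has gain at most $-n$. Otherwise, it is complete once all members of $K_j$ have welfare at least $2n$.
- *Final stage.* Run min-U within $K$, which requires $k\ge M$. The stage fails once some member of $K$ has welfare at most $n$.

Any failure starts the next attempt. Ranking by gains prevents a very poor newcomer from taking the support that the others need. Given the ordered caseload, the policy uses only welfare measurements.

**Definition 1 (Long-term social welfare [1]).** When the limits exist, set

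$$R_i=\lim_{t\to\infty}\frac{U_i(t)-U_i(0)}t,\qquad \bar R=\frac1N\sum_iR_i.$$

A policy *guarantees* $v$ if, almost surely, these limits exist and $\bar R\ge v$.

### 2.3 Modeling choices

The following assumption is in force throughout.

**Assumption 1 (Regularity).** There are constants $c_0,b,z,\ell>0$ such that:

- (a) The functions $f_i,g_i:\mathbb R\to[c_0,b]$ are measurable. They have limits $f_i^\uparrow,g_i^\uparrow$ at $+\infty$ and $f_i^\downarrow,g_i^\downarrow$ at $-\infty$.
- (b) $|Z_i(t+1)|\le b$.
- (c) For every $s\in\{-1,1\}^N$, we have $\mathbb P(s_iZ_i(t+1)\ge z\text{ for all }i\mid\mathcal F_t,a(t))\ge\ell$.

This follows from the assumptions of [1]. It requires neither independent nor integer-valued increments. The next two conditions are imposed only where stated.

**Assumption 2 (Modeling conditions).**

- (a) (Matthew effect) Each $f_i$ is non-decreasing and each $g_i$ is non-increasing.
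- (b) (Uniform limits) The four limits do not depend on $i$. We then drop the subscript.

For $\bullet\in\{\uparrow,\downarrow\}$, define the weights, break-even shares and loads

$$w_i^\bullet=\frac1{f_i^\bullet+g_i^\bullet},\qquad q_i^\bullet=w_i^\bullet g_i^\bullet\in(0,1),\qquad\rho^\bullet=\sum_iq_i^\bullet.$$

At very high or very low welfare, $\mu_i$ approaches the corresponding value $(a_i-q_i^\bullet)/w_i^\bullet$. Under the Matthew effect, at every welfare level,

$$\frac{a_i-q_i^\downarrow}{w_i^\downarrow}\le\mu_i\le\frac{a_i-q_i^\uparrow}{w_i^\uparrow}.\tag{2}$$

In that case the survival condition of [1] reads $M>\rho^\downarrow$, and the ruin condition reads $M<\rho^\uparrow$.

If $M>\rho^\uparrow$, define the *growth rates* by

$$r_i^\uparrow=\min\{f_i^\uparrow,\lambda\},\quad\text{where }\lambda>0\text{ solves }\sum_iw_i^\uparrow\min\{f_i^\uparrow,\lambda\}=M-\rho^\uparrow.\tag{3}$$

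The solution exists and is unique, since the sum increases strictly from $0$ until it reaches $N-\rho^\uparrow$. Likewise, if $M<\rho^\downarrow$, define the *collapse rates* by

$$r_i^\downarrow=-\min\{g_i^\downarrow,\lambda'\},\quad\text{where }\lambda'>0\text{ solves }\sum_iw_i^\downarrow\min\{g_i^\downarrow,\lambda'\}=\rho^\downarrow-M.\tag{4}$$

We write $\bar r^\uparrow$ and $\bar r^\downarrow$ for the averages over $i$.

## 3 Policy comparisons at every budget

We begin in the setting of the main theorem of [1], with the survival condition dropped. There, every utilitarian policy almost surely attains

$$\bar R_{\rm util}=\tfrac MNf^\uparrow-\tfrac{N-M}Ng^\downarrow$$

by Proposition 1 below. We assume $q^\uparrow<q^\downarrow$. Otherwise all return and decay functions are constant, and the allocation does not affect the drift of total welfare.

**Theorem 1 (Main result).** *Suppose that Assumptions 1 and 2 hold and $q^\uparrow<q^\downarrow$.*

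*(a) There is a number $\gamma$ such that*

$$\bar R_{\text{min-U}}-\bar R_{\rm util}=\begin{cases}\frac{N-M}N(g^\downarrow-g^\uparrow)\ge0&\text{with probability }\gamma,\\[2pt]-\frac MN(f^\uparrow-f^\downarrow)\le0&\text{with probability }1-\gamma.\end{cases}$$

*We have $\gamma=1$ if $M\ge Nq^\downarrow$, $\gamma=0$ if $M\le Nq^\uparrow$, and $0<\gamma<1$ otherwise.*

*(b) Let $k^*$ be the largest $k\le N$ with $(k-1)q^\uparrow+q^\downarrow<M$. Then $k^*\ge M$, and staged min-U on any caseload of size $k^*$ satisfies*

$$\bar R_{\rm staged}-\bar R_{\rm util}=\frac{k^*-M}N\,(g^\downarrow-g^\uparrow)\ge0\qquad a.s.$$

*(c) If $k^*=N$, no policy guarantees more than $\bar R_{\rm staged}$. The same holds for $k^*<N$, provided that $f^\uparrow+g^\uparrow\ge f^\downarrow+g^\downarrow$ and $k^*q^\uparrow+q^\downarrow\ne M$.*

*Proof sketch.* Parts (a) and (b) follow by averaging the individual rates of Section 4. Part (c) follows from Theorem 3. Complete proofs of all results are in Appendix A. ∎

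When $k^*<N$, the staged policy is a form of triage: it is Rawlsian within the caseload and eventually treats nobody else.

Our second result needs neither part of Assumption 2. Let $\mathcal R$ consist of $\bar r^\uparrow$ if $M>\rho^\uparrow$, together with $\bar r^\downarrow$ if $M<\rho^\downarrow$. If neither inequality holds, let $\mathcal R=\{0\}$. For a set $J$ of size $M$, put

$$u(J)=\frac1N\Big(\sum_{i\in J}f_i^\uparrow-\sum_{i\notin J}g_i^\downarrow\Big).$$

**Theorem 2 (Policy comparison in general populations).** *Suppose that $M\notin\{\rho^\uparrow,\rho^\downarrow\}$ or that the Matthew effect holds. For independent runs of min-U and max-U,*

$$\bar R_{\text{min-U}}\ge\bar R_{\text{max-U}}\ \text{ a.s.}\iff\min\mathcal R\ge\max_Ju(J),$$

$$\bar R_{\text{min-U}}\le\bar R_{\text{max-U}}\ \text{ a.s.}\iff\max\mathcal R\le\min_Ju(J).$$

Finally, we compare with all policies. Under the Matthew effect, let $\Delta_i=q_i^\downarrow-q_i^\uparrow\in[0,1)$. Define

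$$\beta(S)=q_S^\uparrow+\min_{i\in S}\Delta_i,\qquad\rho^*(K)=\max_{\emptyset\ne S\subseteq K}\beta(S),\qquad\rho^*(\emptyset)=0.$$

We call $\rho^*=\rho^*([N])$ the *rescue threshold*. Directly from the definition,

$$\rho^\uparrow\le\rho^*\le\rho^\downarrow\qquad\text{and}\qquad\rho^*<\rho^\uparrow+1.$$

From now on, caseloads are ordered by non-increasing $\Delta_i$.

Call a pair $(K,p)$ *feasible* if $\rho^*(K)<M$, $p\in[0,1]^N$, $\sum_ip_i=M$, and $p_i\ge q_i^\uparrow$ for all $i\in K$. Its value is

$$V(K,p)=\frac1N\Big(\sum_{i\in K}\frac{p_i-q_i^\uparrow}{w_i^\uparrow}+\sum_{i\notin K}\frac{p_i-q_i^\downarrow}{w_i^\downarrow}\Big).$$

**Theorem 3 (What a policy can guarantee).** *Suppose that the Matthew effect holds.*

*(a) If $M>\rho^*$, staged min-U on the whole population has $R_i=r_i^\uparrow>0$ for all $i$, almost surely.*

*(b) If $M<\rho^*$, there is $p_0>0$ such that, under every policy, $\limsup_t\min_iU_i(t)/t<0$ with probability at least $p_0$.*

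*(c) If $\beta(S)\ne M$ for all nonempty $S$, then the supremum of the values that a policy can guarantee is the maximum of $V(K,p)$ over feasible pairs.*

*Proof sketch.* For (b), measure welfare in units of treatment, at rate $w_i^\uparrow$ for the rich and $w_i^\downarrow$ for the poor. If the total for a group $S$ is very negative, one of its members is poor, and the total has drift at most about $M-\beta(S)$. When this is negative, a finite run of bad luck can become permanent. The positive statements use staging. ∎

Thus the rescue threshold is always within one unit of the ruin threshold, whereas the survival threshold can exceed both by an amount of order $N$.

## 4 Individual growth rates under different policies

### 4.1 Individual welfare under the Rawlsian policy

**Theorem 4.** *Under min-U, the vector $R$ exists almost surely and equals $r^\uparrow$ (growth), $r^\downarrow$ (collapse), or $0$ (stagnation).*

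*(a) Growth has positive probability if and only if $M>\rho^\uparrow$. Its probability is then at least $1-Ce^{-\eta\min_iU_i(0)}$.*

*(b) Collapse has positive probability if and only if $M<\rho^\downarrow$. Its probability is then at least $1-Ce^{\eta\max_iU_i(0)}$.*

*(c) If $M>\rho^\uparrow$ or $M<\rho^\downarrow$, stagnation has probability zero, provided that $M\notin\{\rho^\uparrow,\rho^\downarrow\}$ or that the Matthew effect holds.*

*The constants $C,\eta>0$ do not depend on $U(0)$.*

*Proof sketch.* Call a group self-sustaining if, when rich, it could grow even with all outsiders treated at every step. If such a group ever becomes very rich, it is likely to keep growing and to pull up everyone else. So in the absence of growth, the leading individuals are eventually never both rich and self-sustaining, and the maximum cannot grow linearly. A mirror argument applies to the minimum. Further drift estimates exclude stagnation, with the law of the iterated logarithm handling the endpoints. ∎

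### 4.2 Individual welfare under the staged policy

**Theorem 5.** *Suppose that the Matthew effect holds, $|K|\ge M$ and $\rho^*(K)<M$. Almost surely, staged min-U reaches a final stage that never fails. Members of $K$ then have the rates (3) computed for the population $K$, and all others have $R_i=-g_i^\downarrow$. If $|K|=M$, the rates on $K$ are $f_i^\uparrow$.*

*Proof sketch.* In stage $j$, only the newcomer can be poor. The total break-even share is then about $q^\uparrow_{K_{j-1}}+q^\downarrow_{i_j}<M$ at most. Hence attempt $n$ fails with probability exponentially small in $n$. ∎

### 4.3 Individual welfare under the utilitarian policies

The next statement is essentially Theorem 4 of [1]. We include a proof under our weaker assumptions.

**Proposition 1.** *A utilitarian policy almost surely settles on a set $J$ of $M$ individuals. Then $R_i=f_i^\uparrow$ for $i\in J$ and $R_i=-g_i^\downarrow$ for $i\notin J$. Under max-U, every such set $J$ has positive probability.*

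## 5 Illustration of the theoretical results

### 5.1 Budgets below the survival threshold

Take $N=1000$ under Assumption 2, with $f^\downarrow=1$, $f^\uparrow=9$, $g^\downarrow=3$ and $g^\uparrow=1$. Then $q^\uparrow=0.1$ and $q^\downarrow=0.75$. The survival condition requires $M\ge751$, while the staged policy lifts everyone as soon as $M\ge101$. Theorem 1 gives the following exact values of $\bar R$.

| Budget | Utilitarian | min-U | Staged min-U | Caseload |
|---|---|---|---|---|
| $M=50$ | $-2.4$ | $-2.8$ | $-1.514$ | $493$ |
| $M=200$ | $-0.6$ | $1$ or $-2.2$ | $1$ | $1000$ |
| $M=750$ | $6$ | $6.5$ | $6.5$ | $1000$ |

None of these budgets satisfies the survival condition, and the first satisfies the ruin condition. In each row, the staged policy gives the best possible guarantee.

### 5.2 Heterogeneous populations

Take $N=3$, $M=2$, constant decay $g_i=1$, and constant returns $(f_1,f_2,f_3)=(1,9,9)$. The survival condition holds, and (3) gives $R=(1,4,4)$ under min-U. Its welfare is $3$, whereas max-U attains $3$ or $17/3$. So the ranking can reverse without uniform limits.

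Theorem 3 of [1] would give all three individuals the rate $13/7$, which exceeds the return of individual 1. That formula omits the cap $f_i^\uparrow$ in (3). The cap is inactive when $M=1$ or when the limits are uniform.

### 5.3 Other monotonicity patterns

Suppose that the limits are uniform and $M>\max\{\rho^\uparrow,\rho^\downarrow\}$. Whatever the shapes of $f_i$ and $g_i$, Theorem 4 and Proposition 1 give

$$\bar R_{\text{min-U}}-\bar R_{\text{max-U}}=\tfrac{N-M}N(g^\downarrow-g^\uparrow)\qquad a.s.$$

For this pair of policies, this proves the pattern simulated in Section 5.3 of [1]: the direction of the decay function decides the comparison.

## 6 Discussion

The survival threshold is the budget needed to help everyone at once. A planner who helps people in sequence needs only the rescue threshold, and even below it can often improve on utilitarian targeting.

Our conclusions are asymptotic. Individuals admitted late may decline for a long time before they recover, and we do not bound this delay. We also leave open the critical budgets excluded in Theorem 3, and the probability of stagnation at $M\in\{\rho^\uparrow,\rho^\downarrow\}$ without a Matthew effect.

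## Appendix A Complete proofs

For an adapted process $X$, write $DX(t)=\mathbb E[X(t+1)-X(t)\mid\mathcal F_t]$ for its drift. Under a deterministic policy, $DU_i=\mu_i$.

An *upward push* is a step in which every welfare level rises by at least $z$. A *downward push* is defined in the same way. Under any policy, $n$ consecutive pushes in a given direction have conditional probability at least $\ell^n$.

### A.1 Drift estimates

**Lemma 1.** *Let $X$ be adapted, with increments bounded by $B$.*

*(a) Almost surely, $X(t)=\sum_{s<t}DX(s)+o(t)$.*

*(b) Almost surely, the following holds for all $L$ and all $\delta>0$. If $X(t)\ge L$ implies $DX(t)\le-\delta$ for all large $t$, then $X(t)\le O(\log t)$.*

*(c) Let $\sigma\le\tau$ be stopping times with $DX(t)\le-\delta<0$ for $\sigma\le t<\tau$. On $\{\sigma<\infty\}$, with conditional probability at least $1-e^{-\delta h/B^2}$ given $\mathcal F_\sigma$,*

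$$X(t)<X(\sigma)+h-\delta(t-\sigma)/2\quad\text{for all finite }t\in[\sigma,\tau].$$

*(d) An event $A\in\mathcal F_\infty$ occurs almost surely on $\{\limsup_t\mathbb P(A\mid\mathcal F_t)>0\}$.*

*Proof.* The martingale $Y(t)=X(t)-\sum_{s<t}DX(s)$ has increments bounded by $2B$. By Azuma's inequality and Borel–Cantelli, almost surely,

$$|Y(t)-Y(s)|\le6B\sqrt{(t-s)\log t}\quad\text{for all large }t\text{ and all }s\le t.$$

This gives (a).

For (b), suppose the implication holds from time $t_0$ on. Let $s$ be the least time in $[t_0,t]$ such that $X\ge L$ throughout $[s,t)$. Then $X(s)\le\max\{X(t_0),L+B\}$, and for large $t$,

$$X(t)-X(s)\le-\delta(t-s)+6B\sqrt{(t-s)\log t}\le9B^2\delta^{-1}\log t.$$

For (c), put $\eta=\delta/B^2$. By Hoeffding's lemma, $\exp\{\eta[X(t)-X(\sigma)+\delta(t-\sigma)/2]\}$, started at $\sigma$ and stopped at $\tau$, is a supermartingale. Apply the maximal inequality for nonnegative supermartingales.

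Part (d) follows from Lévy's zero–one law, $\mathbb P(A\mid\mathcal F_t)\to\mathbf 1_A$. ∎

Given positive weights $w_i$, write $\langle v\rangle_T=\sum_{i\in T}w_iv_i/w_T$.

**Lemma 2 (Soft maximum).** *Let $(X_i)_{i\in S}$ be adapted with increments bounded by $b$. Fix positive weights and $\varepsilon>0$. There are a constant $H=H(w,b,\varepsilon)$ and an adapted process $\Phi$ with increments bounded by $b$ such that*

$$|\Phi(t)-\max_iX_i(t)|\le H,\qquad D\Phi(t)\le\max_T\langle DX(t)\rangle_T+\varepsilon.$$

*Here $T$ ranges over the leading groups: the nonempty sets $\{i:X_i(t)\ge x\}$ with $x\ge\max_iX_i(t)-H$.*

*Proof.* Put $\theta=\varepsilon/b^2$ and $\Phi=\theta^{-1}\log\sum_iw_ie^{\theta X_i}$. Its distance from $m=\max_iX_i$ is bounded by a constant. Its gradient is the probability vector $\pi_i\propto w_ie^{\theta X_i}$, so its increments are bounded by $b$. Its second derivative in a direction $v\in[-b,b]^S$ is $\theta\operatorname{Var}_\pi(v)\le\varepsilon$. Hence

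$$D\Phi\le\sum_i\pi_iDX_i+\varepsilon/2.$$

Let $c\in[-b,b]$ be the maximum of $\langle DX\rangle_T$ over leading groups. Then

$$\sum_iw_ie^{\theta(X_i-m)}(DX_i-c)=\int_{-\infty}^m\theta e^{\theta(x-m)}\sum_{i:X_i\ge x}w_i(DX_i-c)\,dx\le2b\,w_Se^{-\theta H},$$

because the inner sum is nonpositive for $x\ge m-H$. Divide by $\sum_iw_ie^{\theta(X_i-m)}\ge\min_iw_i$ and take $H$ large. ∎

Applying the lemma to $-X$ gives a *soft minimum* $\Psi$. It lies within $H$ of $\min_iX_i$ and satisfies $D\Psi\ge\min_T\langle DX\rangle_T-\varepsilon$. Here $T$ ranges over the *trailing groups*, the nonempty sets $\{i:X_i\le x\}$ with $x\le\min_iX_i+H$.

**Lemma 3 (Lifting a group).** *Fix a nonempty set $S$, an integer $m\ge1$, weights $w_i>0$, and shares $q_i\in(0,1)$ with $q_S<m$. There are constants $\varepsilon,\delta,\eta,C>0$ with the following property.*

*Let $\sigma\le\tau$ be stopping times and let $X_i=U_i-c_i$, where the $c_i$ are $\mathcal F_\sigma$-measurable. Suppose that, under a deterministic policy and for $\sigma\le t<\tau$:*

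- *(i) $\mu_i\ge(a_i-q_i)/w_i-\varepsilon$ for all $i\in S$;*
- *(ii) each set $T=\{i\in S:X_i(t)\le x\}$ has $a_T\ge\min\{|T|,m\}$.*

*Then, on $\{\sigma<\infty\}$, with conditional probability at least $1-Ce^{-\eta h}$,*

$$\min_SX_i(t)>\min_SX_i(\sigma)-h+\delta(t-\sigma)\quad\text{for all finite }t\in[\sigma,\tau].$$

*Proof.* The number

$$\kappa=\min_{\emptyset\ne T\subseteq S}\frac{\min\{|T|,m\}-q_T}{w_T}$$

is positive. With $\varepsilon=\kappa/4$, the soft minimum has $D\Psi\ge\kappa/2$ on $[\sigma,\tau)$. Apply Lemma 1(c) to $-\Psi$, with $h-2H$ in place of $h$. ∎

### A.2 Proof of Theorem 4

Define the events

$$A^\uparrow=\{\liminf_t\min_iU_i(t)/t>0\},\qquad A^\downarrow=\{\limsup_t\max_iU_i(t)/t<0\}.$$

The model has a reflection symmetry. Replace $U,a,M,f_i(x),g_i(x)$ by $-U,1-a,N-M,g_i(-x),f_i(-x)$, respectively. This preserves Assumption 1, the Matthew effect and the min-U rule. It exchanges $A^\uparrow$ with $A^\downarrow$, the quantity $M-\rho^\uparrow$ with $\rho^\downarrow-M$, and $r^\uparrow$ with $-r^\downarrow$. Each step below therefore has a mirror image.

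Throughout, $\Phi$ is the soft maximum of $U$ with weights $w^\uparrow$, and $\Psi$ is the soft minimum with weights $w^\downarrow$. Under min-U,

$$a_T=(M-|T^c|)^+\ \text{ for leading }T,\qquad a_T=\min\{|T|,M\}\ \text{ for trailing }T.\tag{5}$$

Call $S$ *self-sustaining* if $q_S^\uparrow<M-|S^c|$. Such a set is nonempty and has $|S^c|<M$.

**Step 1. Almost surely outside $A^\uparrow$, every self-sustaining $S$ has $\min_SU_i(t)\to-\infty$.**

We apply Lemma 3 with $m=M-|S^c|$, the parameters $w^\uparrow,q^\uparrow$, and $c_i=0$. To check (ii), suppose a member of $T=\{i\in S:U_i\le x\}$ is untreated. Then all treated individuals lie in $T\cup S^c$, so $a_T\ge m$. Condition (i) holds while $\min_SU_i\ge L$, for a large constant $L$.

Let $\tau$ be the first time from $\sigma$ on at which $\min_SU_i<L$. If $\min_SU_i(\sigma)\ge L+h$, the conclusion of Lemma 3 forces $\tau=\infty$. Thus

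$$\mathbb P(G_S\mid\mathcal F_\sigma)\ge1-Ce^{-\eta h},\qquad\text{where }G_S=\{\liminf_t\min_SU_i(t)/t\ge\delta\}.\tag{6}$$

Fix $h$ so that this bound is at least $1/2$, and fix an integer $k$. From any state with $\min_SU_i\ge-k$, a fixed number of upward pushes brings this minimum to at least $L+h$. So $\mathbb P(G_S\mid\mathcal F_t)$ is bounded away from zero at all such times. Lemma 1(d), applied for each $k$, shows that $G_S$ occurs almost surely on $\{\limsup_t\min_SU_i>-\infty\}$.

It remains to show that $G_S\subseteq A^\uparrow$ almost surely. Fix $0<\delta'<\min\{\delta,c_0\}$ and $j\notin S$. On $G_S$ and for large $t$, if $U_j(t)\le\delta't$, then $j$ is poorer than every member of $S$. Since $|S^c|<M$, individual $j$ is then treated and has drift at least $c_0$. Lemma 1(b), applied to $\delta't-U_j(t)$, gives $U_j(t)\ge\delta't-O(\log t)$. This proves the claim.

If $M>\rho^\uparrow$, then $[N]$ is self-sustaining. The same argument gives $\mathbb P(A^\uparrow)>0$, and (6) at $\sigma=0$ gives the exponential bound in part (a).

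**Step 2. Almost surely on $A^\uparrow$, we have $M>\rho^\uparrow$ and $R=r^\uparrow$.**

On $A^\uparrow$ all welfare levels tend to $+\infty$, so $w_i^\uparrow\mu_i=a_i-q_i^\uparrow+o(1)$. By Lemma 1(a),

$$\sum_iw_i^\uparrow U_i(t)/t\to M-\rho^\uparrow.\tag{7}$$

The limit must be positive, so $\lambda$ in (3) is defined. Equation (3) can be written as $M=\sum_i\min\{1,q_i^\uparrow+\lambda w_i^\uparrow\}$. Hence every set $T$ satisfies

$$(M-|T^c|)^+\le q_T^\uparrow+\lambda w_T^\uparrow.$$

By (5) and Lemma 2, eventually $D\Phi\le\lambda+2\varepsilon$. Lemma 1(a), with $\varepsilon\to0$ along a sequence, gives $\limsup_tU_i(t)/t\le\lambda$. Also $\limsup_tU_i(t)/t\le f_i^\uparrow$, because $\mu_i\le f_i^\uparrow+o(1)$.

Thus $\limsup_tU_i(t)/t\le r_i^\uparrow$ for every $i$. Since $\sum_iw_i^\uparrow r_i^\uparrow=M-\rho^\uparrow$, the limit (7) forces $U_i(t)/t\to r_i^\uparrow$ for every $i$.

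**Step 3. Almost surely outside $A^\uparrow$, we have $\limsup_t\max_iU_i(t)/t\le0$.**

Fix $\varepsilon>0$. Choose $L$ so that $\mu_i\le(a_i-q_i^\uparrow)/w_i^\uparrow+\varepsilon$ whenever $U_i\ge L$. By Step 1, for large $t$ every self-sustaining set has a member below $L$.

If at such a time $\max_iU_i\ge L+H$, then every leading group $T$ lies at or above $L$. It is therefore not self-sustaining, and (5) gives $a_T\le q_T^\uparrow$. So for all large $t$,

$$\max_iU_i(t)\ge L+H\quad\Longrightarrow\quad D\Phi(t)\le2\varepsilon.\tag{8}$$

Lemma 1(b), applied to $\Phi(t)-3\varepsilon t$ at level $L+2H$, gives $\Phi(t)\le3\varepsilon t+O(\log t)$. Now let $\varepsilon\to0$ along a sequence.

By Step 3 and its mirror image, $R=0$ almost surely on $E=(A^\uparrow\cup A^\downarrow)^c$. This proves the trichotomy and parts (a) and (b).

**Step 4. Under the hypotheses of part (c), $\mathbb P(E)=0$.**

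By symmetry, assume $M>\rho^\uparrow$. Step 1 with $S=[N]$ gives

$$\min_iU_i(t)\to-\infty\quad\text{almost surely on }E.\tag{9}$$

We work on $E$ and reach a contradiction in each of three cases.

*Case $M>\rho^\downarrow$.* Every nonempty $T$ has $\min\{|T|,M\}>q_T^\downarrow$. By (9), the welfare of all members of trailing groups tends to $-\infty$. So for small $\varepsilon$, (5) and Lemma 2 show that $D\Psi$ eventually exceeds a positive constant. Then $\Psi\to+\infty$, contrary to (9).

*Case $M<\rho^\downarrow$.* The mirror image of (9) gives $\max_iU_i\to+\infty$. Take $\varepsilon=c_0/4$. By (8) and its mirror image, eventually $D\Phi\le2\varepsilon$ and $D\Psi\ge-2\varepsilon$.

For large $t$, all members of leading groups have positive welfare, and all members of trailing groups have negative welfare. At each step, min-U either treats nobody with positive welfare or treats everybody with negative welfare. In the first situation $D\Phi\le-c_0+\varepsilon$, and in the second $D\Psi\ge c_0-\varepsilon$. Either way,

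$$D(\Phi-\Psi)\le-c_0+3\varepsilon<0.$$

Thus $\Phi-\Psi\to-\infty$. This is impossible, since $\Phi-\Psi$ is within a constant of $\max_iU_i-\min_iU_i\ge0$.

*Case $M=\rho^\downarrow$, with the Matthew effect.* Let $\bar U$ be the average of $U$ with weights $w^\downarrow$. By (2), $D\bar U\ge0$. So the martingale $Y(t)=\bar U(t)-\sum_{s<t}D\bar U(s)$ satisfies $Y\le\max_iU_i$.

Every proper nonempty $T$ has $\min\{|T|,M\}-q_T^\downarrow\ge\kappa w_T^\downarrow$, for some constant $\kappa>0$. Take $\varepsilon=\kappa/2$. If $Y-\Psi\ge2H+1$, then $\max_iU_i-\min_iU_i>H$, so all trailing groups are proper. In that event (2), (5) and Lemma 2 give $D(Y-\Psi)\le-\kappa/2$. By Lemma 1(b),

$$\min_iU_i(t)\ge Y(t)-O(\log t).\tag{10}$$

We now use the martingale law of the iterated logarithm [12]. If a martingale $Y$ has bounded increments and its summed conditional variances $s_t^2$ tend to infinity, then $\limsup_tY(t)/\sqrt{2s_t^2\log\log s_t^2}=1$ almost surely.

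Pushes in each direction have probability at least $\ell$, so here $s_t^2\ge\ell z^2t$. Therefore (10) gives $\limsup_t\min_iU_i(t)=+\infty$, contrary to (9). ∎

### A.3 Proof of Theorem 5

*Every non-final stage ends.* During stage $j$ of attempt $n$, all members of $K_j$ stay above $\min_iU_i(\sigma)-n$. So a run of upward pushes, whose length is determined at time $\sigma$, would end the stage whenever it began. Such a run occurs almost surely.

*Failures are rare.* In stage $j$, apply Lemma 3 with $S=K_j$, $m=M$, $c_i=U_i(\sigma)$, $h=n$, and $\tau$ the end of the stage. Use the parameters $(w_i^\uparrow,q_i^\uparrow)$ for $i\in K_{j-1}$ and $(w_i^\downarrow,q_i^\downarrow)$ for $i=i_j$. By the ordering of the caseload, the shares sum to

$$q^\uparrow_{K_j}+\Delta_{i_j}=\beta(K_j)<M.$$

Condition (ii) holds by the definition of the stage. Condition (i) holds for $i_j$ by (2). The members of $K_{j-1}$ start at or above $2n$ and stay above $n$, so (i) holds for them once $n$ is large. Hence, for large $n$, the stage fails with conditional probability at most $Ce^{-\eta n}$.

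The same bound holds for the final stage. There we apply Lemma 3 with $S=K$, $m=M$, $c_i=0$, $h=n$ and the parameters $w^\uparrow,q^\uparrow$, noting that $q_K^\uparrow\le\beta(K)<M$. By Borel–Cantelli, only finitely many attempts fail.

*The rates.* Fix $n$ and condition on the history at the start of the final stage of attempt $n$. Until this stage fails, the process agrees with an uninterrupted run of min-U on $K$.

If $|K|>M$, Section A.2 applies to that run, since it uses only (1) and the conditional bounds in Assumption 1. Within the population $K$, the set $K$ is self-sustaining. If the stage never fails, then $\min_KU_i$ stays above $n$, so Steps 1 and 2 give the rates (3).

An individual who is eventually never treated has drift at most $-c_0$. By Lemma 1(a), their welfare tends to $-\infty$, and hence has rate $-g_i^\downarrow$. Likewise, one who is eventually always treated has rate $f_i^\uparrow$. This covers the individuals outside $K$ and the case $|K|=M$. ∎

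**Remark.** The planner need not know the ordering. Let successive attempts cycle through all orderings of $K$. Only the failure bound used the ordering, and it still applies to infinitely many attempts, so almost surely some attempt never fails. Thus a single policy, with no knowledge of $f_i$ or $g_i$, achieves Theorem 3(a) whenever $M>\rho^*$.

### A.4 Proof of Proposition 1

Let $J$ be the set treated at time $s$. Since the scores are non-decreasing, $J$ is treated at any later time $t$ at which

$$U_i(t)\ge U_i(s)\text{ for }i\in J,\qquad U_i(t)\le U_i(s)\text{ for }i\notin J.\tag{11}$$

With conditional probability at least $\ell^n$, each of the next $n$ steps raises all members of $J$ and lowers all others by at least $z$. Given this, let $\tau$ be the first later time at which (11) fails.

Before $\tau$, members of $J$ have drift at least $c_0$ and the others have drift at most $-c_0$. By Lemma 1(c) and a union bound, $\tau<\infty$ with probability at most $Ne^{-c_0nz/b^2}$. Fix $n$ so that this is at most $1/2$.

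So at every time, the conditional probability that the treated set is eventually constant is at least $\ell^n/2$. By Lemma 1(d), this event is almost sure. The rates follow as at the end of Section A.3.

Under max-U, Assumption 1(c) allows any given $J$ to become the treated set in finitely many steps. It then remains so forever with positive probability. ∎

### A.5 Proof of Theorem 3

Part (a) is Theorem 5 with $K=[N]$. Part (b) follows from the next lemma.

**Lemma 4.** *Under the Matthew effect, there is $p_0>0$ such that, under every policy, the following event has probability at least $p_0$:*

$$\limsup_t\min_{i\in S}U_i(t)/t<0\quad\text{for every }S\text{ with }\beta(S)>M.$$

*Proof.* We may assume that such sets exist. Choose $\delta>0$ with $\beta(S)\ge M+2\delta$ for all of them, and put $\varepsilon=\delta/N$.

Define $\psi_i$ by $\psi_i(0)=0$ and the following derivative: $\psi_i'=w_i^\downarrow$ on $(-\infty,-2L]$, $\psi_i'=w_i^\uparrow$ on $[-L,\infty)$, and $\psi_i'$ is linear in between. For large $L$, three estimates hold.

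- At every welfare level, $w_i^\uparrow\mu_i\le a_i-q_i^\uparrow$, by (2).
- If $U_i\le-L$, then $w_i^\downarrow\mu_i\le a_i-q_i^\uparrow-\Delta_i+\varepsilon/2$.
- The first-order Taylor remainder of $\psi_i$ over one step is at most $b^2|w_i^\uparrow-w_i^\downarrow|/(2L)\le\varepsilon/2$.

On $[-2L,-L]$, the derivative $\psi_i'$ is a convex combination of the two weights. Since $\Delta_i\ge0$, we obtain at every state

$$\mathbb E[\psi_i(U_i(t+1))-\psi_i(U_i(t))\mid\mathcal F_t,a(t)]\le a_i(t)-q_i^\uparrow-\Delta_i\mathbf 1\{U_i(t)\le-2L\}+\varepsilon.$$

Put $X_S=\sum_{i\in S}\psi_i(U_i)$ and $x_S=\sum_{i\in S}\psi_i(-2L)$. If $X_S\le x_S$, then some member of $S$ has $U_i\le-2L$. Under any policy, it follows that

$$DX_S\le M-\beta(S)+N\varepsilon\le-\delta.$$

Given $h$, a fixed number $n$ of initial downward pushes yields $X_S(n)\le x_S-h$ for all the sets $S$ in question. Apply Lemma 1(c) to each $X_S$, stopped when it first exceeds $x_S$. For large $h$, a union bound shows that, with conditional probability at least $1/2$,

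$$X_S(t)<x_S-\delta(t-n)/2\quad\text{for all }t\ge n\text{ and all these }S.$$

Each $\psi_i$ is increasing with bounded derivative, so $\min_SU_i$ then decreases at least linearly. Take $p_0=\ell^n/2$. ∎

**Upper bound in (c).** Suppose that a policy guarantees $v$. By Lemma 1(a), with $a(t)$ added to the filtration at time $t$, we have $U_i(t)=\sum_{s<t}\mu_i(s)+o(t)$ almost surely. Choose a sample path in the event of Lemma 4 on which this holds, all $R_i$ exist, and $\bar R\ge v$.

Let $K=\{i:R_i\ge0\}$. No subset of $K$ has $\beta(S)>M$, and equality is excluded by hypothesis. So $\rho^*(K)<M$.

Let $p$ be a subsequential limit of $t^{-1}\sum_{s<t}a(s)$. For $i\in K$, (2) gives $0\le R_i\le(p_i-q_i^\uparrow)/w_i^\uparrow$. For $i\notin K$, welfare tends to $-\infty$, so $R_i=(p_i-q_i^\downarrow)/w_i^\downarrow$. Hence $(K,p)$ is feasible and $v\le V(K,p)$.

**Lower bound in (c).** Fix a feasible pair $(K,p)$. Since $q_K^\uparrow<M<N$, there is a feasible pair $(K,p')$ with $p_i'>q_i^\uparrow$ for all $i\in K$. By taking convex combinations, it suffices to guarantee $V(K,p)$ when $p$ itself satisfies these strict inequalities.

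Run the staged policy on $K$, which may now have any size, with a different final stage. At each step of that stage, independently treat a random set of size $M$ with inclusion probabilities $p_i$. Such a distribution exists because the polytope $\{p\in[0,1]^N:\sum_ip_i=M\}$ has $0/1$ vertices. The failure rule is unchanged.

In this stage, individual $i$ has drift $d_i(U_i)$, where

$$d_i(x)=p_if_i(x)-(1-p_i)g_i(x).$$

This function is non-decreasing, with $d_i(+\infty)=(p_i-q_i^\uparrow)/w_i^\uparrow$ and $d_i(-\infty)=(p_i-q_i^\downarrow)/w_i^\downarrow$.

For $i\in K$ we have $d_i(+\infty)>0$. By Lemma 1(c) and a union bound, the final stage of attempt $n$ therefore fails with probability exponentially small in $n$. The analysis of the other stages in Section A.3 is unchanged. So almost surely some final stage lasts forever.

Consider an uninterrupted run of the final stage. If $d_i(+\infty)>0$, then upward pushes and Lemma 1(c),(d) show, as in Step 1, that $\limsup_tU_i>-\infty$ implies $U_i\to+\infty$. Thus $U_i$ tends to $+\infty$ or to $-\infty$. The same holds by symmetry if $d_i(-\infty)<0$. In the remaining case, $d_i\equiv0$.

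In every case, Lemma 1(a) shows that $R_i$ exists and is at least $d_i(-\infty)$. If the stage never fails, the members of $K$ are bounded below, so they have $R_i=d_i(+\infty)$. The policy therefore guarantees $V(K,p)$. ∎

### A.6 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* With uniform limits, (3) and (4) give

$$\bar r^\bullet=\tfrac MNf^\bullet-\tfrac{N-M}Ng^\bullet$$

whenever they are defined. Since $\rho^\uparrow<\rho^\downarrow$, at least one of $M>\rho^\uparrow$ and $M<\rho^\downarrow$ holds, so Theorem 4(c) excludes stagnation. Part (a) follows from Theorem 4 and Proposition 1, with $\gamma$ the probability of growth.

For (b), note that $\rho^*(K)=\beta(K)=(|K|-1)q^\uparrow+q^\downarrow$ for nonempty $K$. Both shares are below $1$, so $k^*\ge M$. Theorem 5 gives

$$N\bar R_{\rm staged}=M(f^\uparrow+g^\uparrow)-k^*g^\uparrow-(N-k^*)g^\downarrow.\tag{12}$$

Subtracting $N\bar R_{\rm util}$ leaves $(k^*-M)(g^\downarrow-g^\uparrow)$.

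For (c), first let $k^*=N$. Under any policy, total welfare has drift at most $Mf^\uparrow-(N-M)g^\uparrow$, which equals (12). The claim follows from Lemma 1(a).

Now let $k^*<N$. The hypothesis gives $k^*q^\uparrow+q^\downarrow>M$. So no set has $\beta(S)=M$, and Theorem 3(c) applies. Every feasible pair has $|K|\le k^*$. Using $f^\downarrow+g^\downarrow\le f^\uparrow+g^\uparrow$ and $g^\uparrow\le g^\downarrow$, we get

$$NV(K,p)\le M(f^\uparrow+g^\uparrow)-|K|g^\uparrow-(N-|K|)g^\downarrow\le N\bar R_{\rm staged}.$$

This proves (c). ∎

*Proof of Theorem 2.* By Theorem 4, $\bar R_{\text{min-U}}$ lies in $\mathcal R$ almost surely and takes each value in $\mathcal R$ with positive probability. By Proposition 1, the same holds for $\bar R_{\text{max-U}}$ and the set $\{u(J):|J|=M\}$. For independent runs, every pair of these values has positive probability. Both equivalences follow. ∎

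## Appendix B The max-g policy with different decay functions

Wu et al. also consider **max-g**, which treats the $M$ individuals of largest decay and breaks ties in favor of the poorest. If all individuals share one non-increasing decay function, this policy is min-U and our results apply to it. Theorem 1 of [1] is stated for max-g assuming only common bounds. The following example shows that this is not enough.

Let $N=2$ and $M=1$. Let $g_1$ decrease strictly, with limits $2$ and $1$. Set

$$g_2(x)=\begin{cases}2,&x\le0,\\1,&x>0,\end{cases}\qquad f_1(x)=f_2(x)=\begin{cases}3,&x\le0,\\11,&x>0.\end{cases}$$

Take conditionally independent increments in $\{-20,20\}$ with the means (1). All assumptions of that theorem hold, including survival, since $\rho^\downarrow=4/5<1$.

The max-g policy treats individual 2 exactly when $U_2\le0$. So $U_2$ has drift $3$ at or below zero and drift $-1$ above zero. Lemma 1(b), applied to $\pm U_2$, gives $R_2=0$. By Lemma 1(a), individual 2 is then treated a limiting fraction $1/4$ of the time.

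Individual 1 is treated the remaining $3/4$ of the time, and so has long-run average drift at least $\frac34\cdot3-\frac14\cdot2>0$. Hence $U_1\to+\infty$ and $R_1=\frac34\cdot11-\frac14=8$. Almost surely,

$$\bar R_{\text{max-g}}=4\;<\;\bar R_{\text{max-f}}=4.5\;<\;\bar R_{\text{min-U}}=5.$$

So with different decay functions, ranking by decay can lose to a utilitarian policy even where ranking by welfare wins.
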